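\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Frame operators of phase retrieval dual frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The canonical dual of a frame $\Phi$ gives the coefficients of least energy, but their magnitudes need not determine the signal. How much more energy does a dual frame need in order to do phase retrieval? Can its frame operator be prescribed? Can it be Parseval? We study these questions in infinite dimensional real and complex Hilbert spaces. Every frame of infinite excess has a phase retrieval dual with frame operator exactly $2S_\Phi^{-1}$, and it has a Parseval one if its lower frame bound is at least $2$. More generally, we characterize the operators that can be prescribed for all such frames with a given $S_\Phi$. The constant $2$ is sharp, even for weak phase retrieval. By the solution of the Kadison--Singer problem, it cannot be lowered for any frame from which no infinite subset can be removed. Our duals determine all self-adjoint trace class operators, and we show that a larger Schatten class can be reached if and only if an infinite subset can be removed.
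\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

The frame theoretic study of phase retrieval began with Balan, Casazza and Edidin \cite{BCE}, and was carried to infinite dimensions by Cahill, Casazza and Daubechies \cite{CCD}. A redundant frame has many duals, and Arabyani-Neyshaburi, Arefijamaal and Kamyabi-Gol \cite{AAK} proposed to study those which do phase retrieval. We ask what this requirement costs in terms of frame bounds. We first fix the notation and recall the results that lead to the question.

In what follows $\HH$ is a separable infinite dimensional Hilbert space, real or complex, and $f\otimes g$ is the operator $x\mapsto\langle x,g\rangle f$. The standard basis of $\ell^2=\ell^2(\NN)$ is $\{\delta_i\}$. For $\sigma\subset\NN$ we write $P_\sigma$ for the projection onto $\ell^2(\sigma)$, and $P_{>n}$ when $\sigma=\{i:i>n\}$. The spectrum and the essential spectrum are denoted by $\spec$ and $\spec_e$.

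A sequence $\Phi=\{\phi_i\}_{i\in\NN}$ is a \emph{frame} with bounds $0<A_\Phi\le B_\Phi<\infty$ if
\[
A_\Phi\|x\|^2\le\sum_i|\langle x,\phi_i\rangle|^2\le B_\Phi\|x\|^2\qquad(x\in\HH).
\]
It is \emph{$c$-tight} if both bounds can be taken equal to $c$, and \emph{Parseval} if $c=1$. Its synthesis operator is given by $T_\Phi\delta_i=\phi_i$, and its frame operator is $S_\Phi=T_\Phi T_\Phi^*$. A frame $\Psi$ is a \emph{dual} of $\Phi$ if $T_\Phi T_\Psi^*=I$, and $D_\Phi$ is the set of duals. Every dual satisfies $S_\Psi\ge S_\Phi^{-1}$, with equality only for the canonical dual $S_\Phi^{-1}\Phi$.

We put $K=\ker T_\Phi$, and let $Q$ and $P=I-Q$ be the orthogonal projections onto $K$ and $K^\perp$. The \emph{excess} of $\Phi$ is $E(\Phi)=\dim K$. We also use the number
\[
\rho(\Phi)=\limsup_{i}\|Q\delta_i\|^2=1-\liminf_i\langle S_\Phi^{-1}\phi_i,\phi_i\rangle .
\]
By work of Balan, Casazza, Heil and Landau \cite{BCHL}, $\rho(\Phi)>0$ exactly when infinitely many vectors can be removed from $\Phi$ so that a frame remains, and there are frames with $E(\Phi)=\infty$ and $\rho(\Phi)=0$.

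\begin{defn}
Let $\Psi=\{\psi_i\}$ be a frame. It does \emph{phase retrieval} if
\begin{equation}\label{same}
|\langle x,\psi_i\rangle|=|\langle y,\psi_i\rangle|\qquad(i\in\NN)
\end{equation}
implies $x=\theta y$ with $|\theta|=1$. It does \emph{weak phase retrieval} \cite{BCNT} with respect to an orthonormal basis if \eqref{same} implies that the coordinates satisfy $x_k/|x_k|=\theta y_k/|y_k|$ whenever $x_ky_k\ne0$, with $\theta$ independent of $k$.
\end{defn}

As in \cite{AAK}, $PD_\Phi$ is the set of phase retrieval duals of $\Phi$, and
\[
\Lambda_\Psi(X)=\{\langle X\psi_i,\psi_i\rangle\}_{i\in\NN}.
\]
For $1\le p<\infty$ let $\mathcal S_p$ be the real space of self-adjoint operators in the Schatten $p$-class, and let $\mathcal S_\infty$ consist of all bounded self-adjoint operators. We call $\Psi$ \emph{$p$-injective} if $\Lambda_\Psi$ is injective on $\mathcal S_p$. Taking $X=x\otimes x-y\otimes y$ shows that such a frame does phase retrieval.

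The following theorem is our starting point.

\begin{thm}[{\cite[Theorem 2.3]{AAK}}]\label{source}
For a phase retrieval frame $\Phi$ of $2n-1$ vectors in $\mathbb R^n$, the set $PD_\Phi$ is open and dense in $D_\Phi$.
\end{thm}

In that setting any dual can be made to do phase retrieval with an arbitrarily small change of its frame operator. In infinite dimensions, phase retrieval frames are neither open \cite{CCD} nor dense \cite{BCCHT} among all frames. Frames that are $1$-injective and $2$-injective were constructed in \cite{BCCT}, where they too are shown to be neither open nor dense. These three papers do not consider the alternate duals of a given frame. Without phase retrieval, the frame operators of duals are well understood. For instance, a frame of infinite excess has a Parseval dual if and only if $S_\Phi\ge I$ \cite{ACRS,Han}; see \cite{MRS} for finite frames.

Our question joins these two subjects: \emph{which operators are frame operators of phase retrieval duals?} In particular, since $\langle S_\Psi x,x\rangle$ is the energy of the coefficients of $x$, we want to know the energy factor
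\[
\beta(\Phi)=\inf\{B:\ S_\Psi\le BS_\Phi^{-1}\text{ for some }\Psi\in PD_\Phi\},
\]
where $\inf\emptyset=\infty$. We define $\beta_p(\Phi)$ in the same way with $p$-injective duals.

Section 2 contains the main result, Theorem \ref{main}. It characterizes the frame operators that are available for every frame of infinite excess with a given $S_\Phi$, and gives the sharp bound $\beta(\Phi)\le2$. The section ends with examples in which $\beta$ is computed exactly. In Section 3 we show that weak phase retrieval already requires the factor $2$ whenever $\rho(\Phi)=0$, and that $PD_\Phi$ is always nowhere dense in norm. Section 4 determines when $\beta_p(\Phi)$ is finite for $p>1$.

\section{Frame Operators of Phase Retrieval Duals}

In this section we give an obstruction to phase retrieval and a construction that meets it. We begin with the way in which phase retrieval will fail. Let us say that a frame $\Psi$ \emph{splits} if, for some $\sigma\subset\NN$, the spaces $\{\psi_i:i\in\sigma\}^\perp$ and $\{\psi_i:i\notin\sigma\}^\perp$ are both infinite dimensional. The next lemma is a variant of \cite[Theorem 3.7]{BCGJT}.

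\begin{lem}\label{split}
A frame that splits fails weak phase retrieval with respect to every orthonormal basis. In particular it fails phase retrieval.
\end{lem}

\begin{proof}
Take $g\ne0$ in the second space and a coordinate $k$ with $g_k\ne0$. Take $f\neq0$ in the first space with $f_k=0$, and scale it so that $|f_l|>|g_l|$ for some $l$. Then $x=f+g$ and $y=f-g$ satisfy \eqref{same}. However, $x_k=-y_k\ne0$, while $\re(x_l\overline{y_l})=|f_l|^2-|g_l|^2>0$.
\end{proof}

\begin{rem}\label{model}
Let $S=S_\Phi$. As in \cite[Lemma 2.1]{AAK}, the map $\Psi\mapsto S^{1/2}\Psi$ is a bijection from $D_\Phi$ onto the duals of the Parseval frame $S^{-1/2}\Phi$. It replaces $S_\Psi$ by $S^{1/2}S_\Psi S^{1/2}$, and it preserves phase retrieval, $p$-injectivity and splitting. The space $K$ is unchanged. We may therefore assume in proofs that $\Phi$ is Parseval, and use the isometry $T_\Phi^*$ to identify
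\[
\HH=K^\perp\subset\ell^2,\qquad\phi_i=P\delta_i .
\]
The duals then correspond to the bounded operators $A:\HH\to\ell^2$ with range in $K$, through
\begin{equation}\label{param}
T_\Psi^*x=x+Ax,\qquad\psi_i=\phi_i+A^*Q\delta_i,\qquad S_\Psi=I+A^*A .
\end{equation}
The operator $N=I-T_\Psi^*T_\Phi=Q-AP$ has range $K$ and fixes $K$ pointwise. Since $NN^*=Q+AA^*$, we have
\begin{equation}\label{N}
\ker N=\ran T_\Psi^*,\qquad\|N\|^2\le1+\|A\|^2=\|S_\Psi\| .
\end{equation}
If $E(\Phi)<\infty$, then $\ran T_\Psi^*$ has finite codimension in $\ell^2$. Hence every dual splits, with $\sigma$ the set of even numbers, and $\beta(\Phi)=\infty$.
\end{rem}

\begin{lem}\label{obstruction}
Let $\sigma\subset\NN$, let $0<\lambda<1$, and let $K'$ be a closed subspace of finite codimension in $K$. Suppose that, for both $\tau=\sigma$ and $\tau=\sigma^c$,
\begin{itemize}
\item[(a)] $\|P_\tau k\|^2\le\lambda\|k\|^2$ for all $k\in K'$;
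\item[(b)] $K^\perp\cap\ell^2(\tau)$ is infinite dimensional.
\end{itemize}
If $B<1/\lambda$, then every $\Psi\in D_\Phi$ with $S_\Psi\le BS_\Phi^{-1}$ splits.
\end{lem}

\begin{proof}
Use Remark \ref{model}. For $0\le s\le1$ put $N_s=Q-sAP$, so that $\|N_s\|^2\le B$. Let $F_s:\ell^2(\sigma)\to K$ be the restriction of $N_s$. For $k\in K'$ we have $N_sk=k$, and so
\[
\|k\|^2=\langle P_\sigma N_s^*k,k\rangle+\langle N_s^*k,P_{\sigma^c}k\rangle
\le\|F_s^*k\|\,\|k\|+\sqrt{B\lambda}\,\|k\|^2 .
\]
Thus $F_s^*$ is bounded below on $K'$, and $F_s$ has closed range of finite codimension. The index of a semi-Fredholm operator, finite or not, is locally constant \cite[Chapter IV, \S5]{Kato}. By (b) the index of $F_0$ is $+\infty$, and hence so is that of $F_1$. Therefore
\[
\ker F_1=\ran T_\Psi^*\cap\ell^2(\sigma)
\]
is infinite dimensional. Its preimage under $T_\Psi^*$ is $\{\psi_i:i\notin\sigma\}^\perp$. The same argument applies to $\sigma^c$.
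\end{proof}

We turn to the construction. The idea is to cut part of $\NN$ into blocks $J_0,J_1,\dots$ and to store, in the redundancy of each block, a copy of the canonical coefficients of the preceding block. The redundancy of $J_0$ stores one chosen inner product $\langle x,f\rangle$. An alternating sum of the block energies then isolates $|\langle x,f\rangle|^2$. Each coefficient is copied at most once, which accounts for the factor $2$.

For a bounded positive operator $R$ put
\[
D_\Phi(R)=\{\Psi\in D_\Phi:S_\Psi\le R\},\qquad d(\Psi,\Psi')=\sum_i2^{-i}\|\psi_i-\psi_i'\| .
\]

\begin{thm}\label{generic}
Let $E(\Phi)=\infty$, and suppose that $G=S_\Phi^{1/2}RS_\Phi^{1/2}$ satisfies
\begin{equation}\label{cond}
\min\spec(G)>1\qquad\text{and}\qquad\min\spec_e(G)\ge2 .
\end{equation}
Then $(D_\Phi(R),d)$ is a nonempty complete metric space, and the set of $1$-injective duals with $S_\Psi=R$ contains a dense $G_\delta$ subset of it.
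\end{thm}

\begin{proof}
Use Remark \ref{model} and put $M=G-I$. This operator is positive and invertible, with $\spec_e(M)\subset[1,\infty)$. In particular $\|M\|\ge1$. Our space becomes
\[
\mathcal A=\{A:\HH\to K\ :\ A^*A\le M\},
\]
and convergence in $d$ is strong convergence of the adjoints. If $\{A_n\}$ is a Cauchy sequence, then $A_n^*$ converges strongly to some $A^*$. Hence $A_nx\to Ax$ weakly, which gives $Ax\in K$ and $\|Ax\|^2\le\langle Mx,x\rangle$. So $\mathcal A$ is complete. Weak convergence also shows that $A\mapsto\|Ax\|$ is lower semicontinuous on $\mathcal A$.

Fix finite rank projections $Q_n\le Q$ that increase strongly to $Q$.

\emph{Step 1. The set $\{A:A^*A=M\}$ is a dense $G_\delta$.} This is a version of the fact that a typical contraction in the strong topology is a co-isometry \cite{EM}. The set is the intersection of the open sets
\[
\{A:\|Ax\|^2>\langle Mx,x\rangle-1/n\},
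\]
where $n\in\NN$ and $x$ runs through a countable dense subset of $\HH$. Given $A\in\mathcal A$, choose isometries $W_n$ from $\HH$ into the infinite dimensional space $\ran(Q-Q_n)$, and put
\[
A_n=Q_nA+W_n(M-A^*Q_nA)^{1/2}.
\]
Then $A_n^*A_n=M$. Since $\|W_n^*\delta_i\|\le\|(Q-Q_n)\delta_i\|\to0$, we have $A_n\to A$ in $\mathcal A$.

\emph{Step 2. The open sets.} For a unit vector $f\in\HH$ and $\varepsilon>0$, let $O(f,\varepsilon)$ consist of those $A\in\mathcal A$ for which some finite real linear combination of the $\psi_i\otimes\psi_i$ is at distance less than $\varepsilon$ from $f\otimes f$ in operator norm. This set is open, because each combination involves only finitely many $\psi_i$. We claim that it is dense.

Since $(1-1/n)Q_nA\to A$, it is enough to approximate a finite rank $A_0$ with $A_0^*A_0\le sM$ for some $s<1$. Choose $\gamma>0$ so small that
\[
M'=M-A_0^*A_0-\gamma^2f\otimes f
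\]
is positive and invertible. Then fix an integer $L>2/(\gamma^2\varepsilon)$, and put $\eta=1/(9L^2\|M\|)$.

We have $\spec_e(M')\subset[1,\infty)$, so $M'^{-1/2}$ is the sum of a contraction and a compact operator. Consequently $\limsup_n\|P_{>n}M'^{-1/2}\|\le1$. Put $Y_{-1}=\ran A_0$. For every sufficiently large $n_0$ we then have
\begin{equation}\label{budget}
(1-\eta)\|P_{>n_0}x\|^2\le\langle M'x,x\rangle\qquad(x\in\HH),
\end{equation}
and $\|P_{>n_0}y\|\le\eta\|y\|$ for all $y\in Y_{-1}$. Fix such an $n_0$.

\emph{Step 3. The blocks.} For $t=0,\dots,L$ we choose in turn a subspace $Y_t\subset K$ and an integer $n_{t+1}>n_t$ such that
\begin{itemize}
\item[(i)] $Y_t$ is orthogonal to $Y_{-1},\dots,Y_{t-1}$ and to $\delta_1,\dots,\delta_{n_t}$;
\item[(ii)] $\dim Y_0=1$, and $\dim Y_t=n_t-n_{t-1}$ for $t\ge1$;
\item[(iii)] $\|P_{>n_{t+1}}y\|\le\eta\|y\|$ for all $y\in Y_{-1}\oplus\dots\oplus Y_t$.
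\end{itemize}
This is possible because (i) imposes finitely many linear conditions on $K$, and the space in (iii) is finite dimensional. Let $J_t=\{i:n_t<i\le n_{t+1}\}$. Choose a unit vector $k_0\in Y_0$ and unitaries $V_t:\ell^2(J_{t-1})\to Y_t$, and define
\[
Ax=A_0x+\gamma\langle x,f\rangle k_0+\sqrt{1-\eta}\,\sum_{t=1}^LV_tP_{J_{t-1}}x .
\]
The summands are orthogonal, so \eqref{budget} gives
\[
\|Ax\|^2\le\|A_0x\|^2+\gamma^2|\langle x,f\rangle|^2+(1-\eta)\|P_{>n_0}x\|^2\le\langle Mx,x\rangle .
\]
Thus $A\in\mathcal A$. By (i), $A^*\delta_i=A_0^*\delta_i$ for $i\le n_0$. So the distance from $A$ to $A_0$ is at most $2^{1-n_0}\|M\|^{1/2}$, which is as small as we wish. It remains to check that $A\in O(f,\varepsilon)$.

\emph{Step 4. The alternating sum.} Let $\Psi$ be the dual given by $A$, and let $x\in\HH$ be a unit vector. Write $y=Ax=y_{-1}+\dots+y_L$ with $y_t\in Y_t$, and put
\[
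a_t=\|P_{J_t}x\|^2,\qquad m_t=\sum_{i\in J_t}|\langle x,\psi_i\rangle|^2=\|P_{J_t}(x+y)\|^2 .
\]
By (i),
\[
P_{J_t}y-y_t=P_{J_t}(y_{-1}+\dots+y_{t-1})-P_{>n_{t+1}}y_t .
\]
By (iii) and the choice of $n_0$, this vector has norm at most $2\eta\|y\|$. Since $x\perp y_t$ and $\|y\|^2\le\|M\|$, we obtain
\[
\bigl|m_t-a_t-\|y_t\|^2\bigr|\le4\eta\|y\|+4\eta\|y\|^2\le8\eta\|M\| .
\]
Now $\|y_0\|^2=\gamma^2|\langle x,f\rangle|^2$, and $\|y_t\|^2=(1-\eta)a_{t-1}$ for $t\geq1$. Hence
\[
m_0=a_0+\gamma^2|\langle x,f\rangle|^2+r_0,\qquad m_t=a_t+a_{t-1}+r_t\quad(1\le t\le L),
\]
where $|r_t|\le9\eta\|M\|=L^{-2}$. Take the alternating Fej\'er weights $c_t=(-1)^t(1-t/L)$. They satisfy $c_0=1$, $c_L=0$ and $|c_t+c_{t+1}|=1/L$. As $\sum_ta_t\le1$, it follows that
\[
\Bigl|\sum_{t=0}^Lc_tm_t-\gamma^2|\langle x,f\rangle|^2\Bigr|
=\Bigl|\sum_{t=0}^{L-1}(c_t+c_{t+1})a_t+\sum_{t=0}^{L-1}c_tr_t\Bigr|\le\frac2L .
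\]
This holds for every unit vector $x$, and the operators involved are self-adjoint. Therefore
\[
\Bigl\|\gamma^{-2}\sum_{t=0}^Lc_t\sum_{i\in J_t}\psi_i\otimes\psi_i-f\otimes f\Bigr\|\le\frac2{\gamma^2L}<\varepsilon ,
\]
which proves the claim.

Finally, let $\{f_j\}$ be dense in the unit sphere of $\HH$. By Baire's theorem, the set of Step 1 and the sets $O(f_j,1/n)$ intersect in a dense $G_\delta$. Let $\Psi$ come from this intersection, and let $X\in\mathcal S_1$ satisfy $\Lambda_\Psi(X)=0$. The functional $Z\mapsto\operatorname{tr}(XZ)$ is continuous in operator norm and vanishes at every $\psi_i\otimes\psi_i$. Hence $\langle Xf_j,f_j\rangle=0$ for all $j$, and $X=0$.
\end{proof}

Neither condition in \eqref{cond} can be weakened.

\begin{thm}\label{main}
Let $S$ and $R$ be positive invertible operators on $\HH$. The following are equivalent.
\begin{itemize}
\item[(i)] Every frame of infinite excess with frame operator $S$ has a $1$-injective dual with frame operator $R$.
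\item[(ii)] Every such frame has a phase retrieval dual with frame operator $R$.
\item[(iii)] Every such frame has a phase retrieval dual $\Psi$ with $S_\Psi\le R$.
\item[(iv)] The operator $G=S^{1/2}RS^{1/2}$ satisfies \eqref{cond}.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{generic} gives (iv)$\Rightarrow$(i), and (i)$\Rightarrow$(ii)$\Rightarrow$(iii) is clear. Assume (iii). By Remark \ref{model} we may take $S=I$, so that $R=G\ge I$.

Suppose that $\min\spec_e(G)<b<2$. The spectral subspace $\HH_0$ of $G$ for $[0,b]$ is then infinite dimensional. Write an orthonormal basis of it as $\{e_j,e_j'\}_{j\in\NN}$, and consider the Parseval frame
\[
\Phi_0=\{e_j/\sqrt2,\ e_j/\sqrt2,\ e_j'\}_{j\in\NN}
\]
of $\HH_0$. The kernel of its synthesis operator is spanned by the vectors $(1,-1,0)$ in the individual triples. Let $\sigma$ index the first vector of each triple and the $e_j'$ with $j$ even. Lemma \ref{obstruction} applies with $\lambda=1/2$, where (b) is supplied by the indices of the $e_j'$. Thus every dual of $\Phi_0$ with upper bound $b$ splits.

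Let $\Phi$ be the union of $\Phi_0$ and an orthonormal basis of $\HH_0^\perp$, and let $\Psi$ be given by (iii). At the indices of the added basis $Q\delta_i=0$, so $\psi_i=\phi_i\perp\HH_0$ by \eqref{param}. The projections of the remaining $\psi_i$ onto $\HH_0$ therefore form a phase retrieval dual of $\Phi_0$ with upper bound $b$. This contradicts Lemma \ref{split}. Hence $\min\spec_e(G)\ge2$.

Now suppose that $1\in\spec(G)$. Then $Ge=e$ for some unit vector $e$. Let $\Phi$ consist of $\phi_1=e$ and a Parseval frame of infinite excess for $e^\perp$, and let $\Psi$ be given by (iii). As before, $\psi_1=e$. Since $\sum_i|\langle e,\psi_i\rangle|^2\le\langle Ge,e\rangle=1$, all other $\psi_i$ are orthogonal to $e$. So $x+e$ and $x-e$ satisfy \eqref{same} for every $x\perp e$, again a contradiction.
\end{proof}

\begin{cor}\label{two}
Let $E(\Phi)=\infty$. Every bounded operator $R\ge2S_\Phi^{-1}$ is the frame operator of a phase retrieval dual of $\Phi$. Moreover,
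\begin{itemize}
\item[(i)] $\beta(\Phi)\le\beta_1(\Phi)\le2$;
\item[(ii)] $\Phi$ has a $c$-tight phase retrieval dual for every $c\ge2/A_\Phi$;
\item[(iii)] $\Phi$ has a Parseval phase retrieval dual if $A_\Phi\ge2$.
\end{itemize}
In none of these statements can $2$ be replaced by a smaller constant.
\end{cor}

\begin{proof}
If $R\ge2S_\Phi^{-1}$, then $G\ge2I$ and Theorem \ref{main} applies. For sharpness take $S=bI$ and $R=I$ with $1\le b<2$. Then $G=bI$, so condition (iii) of Theorem \ref{main} fails.
\end{proof}

When $\rho(\Phi)>1/2$, a simpler construction gives a better bound. The removal argument in it is that of \cite{BCHL}.

\begin{prop}\label{remove}
If $\rho(\Phi)>0$, then $\beta(\Phi)\le\beta_\infty(\Phi)\le1/\rho(\Phi)$.
\end{prop}

\begin{proof}
Use Remark \ref{model}, and let $0<r<r'<\rho(\Phi)$. Since $Q\delta_i\to0$ weakly, there is an infinite set $\tau$ such that the matrix $[\langle Q\delta_j,\delta_i\rangle]_{i,j\in\tau}$ has diagonal entries at least $r'$ and off-diagonal part of Hilbert--Schmidt norm at most $r'-r$. Then $\|PP_\tau\|^2\le1-r$. So $\{\phi_i\}_{i\notin\tau}$ is a frame with lower bound $r$, and its canonical dual $\{g_i\}_{i\notin\tau}$ has upper bound $1/r$.

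Choose nonzero vectors $\{\psi_i\}_{i\in\tau}$ whose directions are dense in the unit sphere, with $\sum_{i\in\tau}\|\psi_i\|^2\le\varepsilon^2$. Put
\[
Ux=x-\sum_{i\in\tau}\langle x,\phi_i\rangle\psi_i,\qquad\psi_i=Ug_i\quad(i\notin\tau).
\]
Then $\sum_i\langle x,\phi_i\rangle\psi_i=x$, so $\Psi$ is a dual, with upper bound $\varepsilon^2+(1+\varepsilon)^2/r$. Density of the directions makes it $\infty$-injective. Let $\varepsilon\to0$ and $r\to\rho(\Phi)$.
\end{proof}

\subsection{Examples}

\begin{ex}
Let $1/2\le r\le1$, let $\{e_j,e_j'\}$ be an orthonormal basis, and put
\[
\Phi=\{\sqrt{1-r}\,e_j,\ \sqrt r\,e_j,\ e_j'\}_{j\in\NN}.
\]
Here $K$ is spanned by the vectors $(\sqrt r,-\sqrt{1-r},0)$ in the individual triples, so $\rho(\Phi)=r$. For $r<1$, Lemma \ref{obstruction} applies with $\lambda=r$ and the set $\sigma$ used in Theorem \ref{main}. Together with Proposition \ref{remove} this gives $\beta(\Phi)=1/r$ for all $r\in[1/2,1]$. Thus the set of values of $\beta$ is exactly $[1,2]\cup\{\infty\}$.
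\end{ex}

\begin{ex}\label{sampling}
Let $0<a<1/2$, and let $\HH\subset\ell^2(\mathbb Z)$ be the complex space of sequences
\[
x(k)=\int_{-a}^a\hat x(\xi)e^{2\pi ik\xi}\,d\xi,\qquad\hat x\in L^2(-a,a).
\]
The same formula extends $x$ to an entire function. The Parseval frame $\Phi_a=\{P\delta_k\}_{k\in\mathbb Z}$ samples band-limited functions at $1/(2a)$ times the Nyquist rate. It fails phase retrieval, because $|x|=|\overline x|$. We show that its energy factor jumps at twice the Nyquist rate:
\[
\beta(\Phi_a)=\begin{cases}2,&1/4<a<1/2,\\1,&0<a<1/4.\end{cases}
\]
For real signals, twice the Nyquist rate is the sufficient rate found by Thakur \cite{Thakur}.

Let $a>1/4$ and $\sigma=2\mathbb Z$. Then $P_\sigma=(I+D)/2$, where $D$ translates the spectrum by $1/2$ modulo $1$. The elements of $K$ have spectrum in an arc of length $1-2a<1/2$. Hence $DK\perp K$, and condition (a) of Lemma \ref{obstruction} holds with $\lambda=1/2$. The arc $[-a,a]$ meets its translate by $1/2$ in a set of positive measure that is invariant under this translation. So $\HH$ contains infinite dimensional spaces on which $D=I$ and $D=-I$, which is (b). With Corollary \ref{two} we get $\beta(\Phi_a)=2$.

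For $a<1/4$ we separate frequency bands, as in off-axis holography. Choose $a<\omega<1/4$ and $0<\eta<\min\{(\omega-a)/3,\ 1/4-\omega\}$. For $x\in\HH$ put $g(s)=x(\eta s)$ and
\[
w(s)=x(s)+\varepsilon\bigl(e^{2\pi i\omega s}g'(s)+e^{-2\pi i\omega s}g(s)\bigr).
\]
The added term has spectrum within $\eta$ of $\pm\omega$, so its samples lie in $K$. Hence $T_\Psi^*x=\{w(k)\}$ defines a dual with $S_\Psi\le(1+O(\varepsilon^2))I$.

The function $|w|^2$ has spectrum in $(-1/2,1/2)$, so it is determined by its samples. In its expansion, the term $\varepsilon^2e^{4\pi i\omega s}g'\overline g$ has spectrum in $[2\omega-2\eta,2\omega+2\eta]$. All other terms have spectrum in $(-\infty,\omega+a+\eta]$, which is disjoint from that interval. So the magnitudes determine $g'\overline g$ on $\mathbb R$. Since $g$ vanishes at infinity, integrating the real part gives $|g|^2$. If $g\ne0$, we then know $g'/g$ on an interval where $g$ has no zeros. This determines the entire function $g$, and hence $x$, up to a unimodular constant. Letting $\varepsilon\to0$ gives $\beta(\Phi_a)=1$.
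\end{ex}

We do not have a formula for $\beta(\Phi)$ that covers every frame, and we leave the case $a=1/4$ open.

\section{Weak Phase Retrieval}

The extremal frames above came with an explicit partition. In this section we show that the factor $2$ is forced for every frame with $\rho(\Phi)=0$, even if only weak phase retrieval is required. The orthonormal basis that defines weak phase retrieval is arbitrary throughout. The partition comes from the theorem of Marcus, Spielman and Srivastava.

\begin{thm}[{\cite[Corollary 1.5]{MSS}}]\label{mss}
Let $\{v_i\}$ be a Parseval frame with $\|v_i\|^2\le r$ for all $i$. The index set can be partitioned into two sets $\tau$, each satisfying
\[
\Bigl\|\sum_{i\in\tau}v_i\otimes v_i\Bigr\|\le\tfrac12(1+\sqrt{2r})^2 .
\]
\end{thm}

The theorem is stated in \cite{MSS} for finite frames. For an infinite frame, complete $v_1,\dots,v_m$ to a Parseval frame of their span by adding vectors of squared norm at most $r$, and apply the finite result. Then pass to a subsequence along which the partitions converge pointwise.

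\begin{thm}\label{flat}
Let $\rho=\rho(\Phi)<1/16$. If $\Psi\in D_\Phi$ does weak phase retrieval and $S_\Psi\le BS_\Phi^{-1}$, then
\[
B\ge\frac2{(1+\sqrt{2\rho})^2}.
\]
In particular, $\beta(\Phi)=\beta_1(\Phi)=2$ whenever $E(\Phi)=\infty$ and $\rho(\Phi)=0$.
\end{thm}

\begin{proof}
By Remark \ref{model} and Lemma \ref{split}, $E(\Phi)=\infty$. Suppose that the inequality fails. Choose $\rho<r<1/16$ such that $\lambda=\frac12(1+\sqrt{2r})^2$ satisfies $B\lambda<1$. Note that
\begin{equation}\label{room}
\lambda+r=\tfrac12+\sqrt{2r}+2r<1 .
\end{equation}
Choose $n$ with $\|Q\delta_i\|^2\le r$ for $i>n$. Let $K'=K\cap\{\delta_1,\dots,\delta_n\}^\perp$, with orthogonal projection $Q'$. Then $\{Q'\delta_i\}$ is a Parseval frame for $K'$, and $\|Q'\delta_i\|^2\le r$ for all $i$. Theorem \ref{mss} gives a set $\sigma$ satisfying condition (a) of Lemma \ref{obstruction}.

To verify (b), let $\tau$ be $\sigma$ or $\sigma^c$. By (a), $\|P_\tau k\|^2\ge(1-\lambda)\|k\|^2$ on $K'$. Hence $\tau$ is infinite and $P_\tau K'$ is closed. For $i\in\tau$ and $k\in K'$,
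\[
|\langle P_\tau k,\delta_i\rangle|^2\le r\|k\|^2\le\frac r{1-\lambda}\|P_\tau k\|^2 .
\]
So the projection of $\ell^2(\tau)$ onto $\ell^2(\tau)\ominus P_\tau K'$ has all its diagonal entries at least $1-r/(1-\lambda)$. This number is positive by \eqref{room}, and therefore the projection has infinite rank. Its range is $K'^\perp\cap\ell^2(\tau)$, which contains $K^\perp\cap\ell^2(\tau)$ with finite codimension. This proves (b).

Thus $\Psi$ splits, contrary to Lemma \ref{split}. The last assertion now follows from Corollary \ref{two}.
\end{proof}

\begin{cor}
Let $\Phi$ be a $c$-tight frame with $E(\Phi)=\infty$ and $\rho(\Phi)=0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Phi$ has a Parseval dual that does phase retrieval.
\item[(ii)] $\Phi$ has a Parseval dual that does weak phase retrieval.
\item[(iii)] $c\ge2$.
\end{itemize}
\end{cor}

\begin{proof}
A Parseval dual has $S_\Psi=cS_\Phi^{-1}$. Apply Theorem \ref{flat} and Corollary \ref{two}.
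\end{proof}

Theorem \ref{generic} is a counterpart of Theorem \ref{source} for the convergence of each dual vector separately. In norm the opposite holds. The proof starts with a gliding hump argument of the kind used in \cite{CCD}.

\begin{thm}
Let $\Phi$ be any frame for $\HH$. Its weak phase retrieval duals are nowhere dense in $D_\Phi$ for the distance $\|T_\Psi-T_{\Psi'}\|$.
\end{thm}

\begin{proof}
Let $\mathcal U$ be the set of duals $\Psi$ for which, for some $\sigma$, the operators $P_\sigma T_\Psi^*$ and $P_{\sigma^c}T_\Psi^*$ map onto $\ell^2(\sigma)$ and $\ell^2(\sigma^c)$ and have infinite dimensional kernels. Surjections with infinite dimensional kernel form an open set, so $\mathcal U$ is open. Its members split. By Lemma \ref{split} it suffices to show that $\mathcal U$ is dense.

Let $\Psi\in D_\Phi$ and $C=T_\Psi^*$. Choose inductively integers $0=n_0<n_1<\cdots$ and orthonormal vectors $x_0,x_1,\dots$ such that $Cx_t$ vanishes in the first $n_t$ coordinates and $\|P_{>n_{t+1}}Cx_t\|\le2^{-t}$. Let $\sigma$ be the union of the intervals $(n_t,n_{t+1}]$ with $t$ even, and let $F=P_\sigma C:\HH\to\ell^2(\sigma)$.

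Since $Fx_t\to0$ along odd $t$, the spectral projection $\Pi$ of $|F|$ for $[0,\varepsilon]$ has infinite rank. The operator $F(I-\Pi)$ has closed range $Y$. Choose a partial isometry $V$ with final space $\ell^2(\sigma)\ominus Y$ whose initial space has infinite codimension in $\ran\Pi$. Then $F(I-\Pi)+\varepsilon V$ is onto, has infinite dimensional kernel, and is within $2\varepsilon$ of $F$.

Do the same for $P_{\sigma^c}C$, using even $t$. Together the two new operators give $C':\HH\to\ell^2$ with $\|C'-C\|\le4\varepsilon$. For small $\varepsilon$ the operator $T_\Phi C'$ is invertible, and $C'(T_\Phi C')^{-1}$ is the analysis operator of a dual in $\mathcal U$. It tends to $C$ as $\varepsilon\to0$.
\end{proof}

\section{Injectivity on Schatten Classes}

The duals of Theorem \ref{generic} determine every self-adjoint trace class operator. We now show that no larger Schatten class can be reached for all frames of infinite excess, whatever frame bounds are allowed.

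\begin{thm}\label{schatten}
Let $\Phi$ be a frame and $\rho=\rho(\Phi)$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Phi$ has a $p$-injective dual for some $p>1$.
\item[(ii)] $\Phi$ has an $\infty$-injective dual.
\item[(iii)] $\rho>0$.
\end{itemize}
In that case
\[
\tfrac12\,\rho^{-(1-1/p)}\le\beta_p(\Phi)\le\rho^{-1}\qquad(1<p\le\infty).
\]
\end{thm}

\begin{proof}
Proposition \ref{remove} gives (iii)$\Rightarrow$(ii) and the upper bound, and (ii)$\Rightarrow$(i) is clear. Use Remark \ref{model}. It remains to show that if
\[
1<p<\infty,\qquad S_\Psi\le BI,\qquad B\rho^{1-1/p}<\tfrac12,
\]
then the dual $\Psi$ is not $p$-injective. The lower bound for $p=\infty$ then follows by letting $p\to\infty$.

Choose $r>\rho$ with $Br^{1-1/p}<1/2$, and $n$ with $\|Q\delta_i\|^2\le r$ for $i>n$. Let $N$ be as in \eqref{N}, and put $N_{ij}=\langle N\delta_j,\delta_i\rangle$. Since $N=QN$,
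\[
\sum_i|N_{ij}|^2\le B\quad(j\in\NN),\qquad\sum_j|N_{ij}|^2=\|N^*Q\delta_i\|^2\le Br\quad(i>n).
\]
Let $\mathcal L$ be the real space $\ell^p(\{i:i>n\})$. By the Schur test, any real matrix whose entries have moduli $|N_{ij}|^2$, $i,j>n$, has norm at most $Br^{1-1/p}<1/2$ on $\mathcal L$.

Consider $\Gamma=[\,|\langle\phi_j,\psi_i\rangle|^2\,]_{i,j>n}$. Its off-diagonal entries are $|N_{ij}|^2$ and its diagonal entries are $|1-N_{ii}|^2$. Let $\Delta$ be the bounded diagonal matrix with entries
\[
|1-N_{ii}|^2+|N_{ii}|^2\ge\tfrac12 .
\]
The entries of $\Gamma-\Delta$ have moduli $|N_{ij}|^2$. Hence $\|\Delta^{-1}(\Gamma-\Delta)\|<1$, and $\Gamma$ is invertible on $\mathcal L$.

The map $\Lambda_\Psi:\mathcal S_p\to\ell^p$ is bounded, because $\Lambda_\Psi(X)$ is the diagonal of $T_\Psi^*XT_\Psi$. For $b\in\mathcal L$ the operator $X_b=T_\Phi\operatorname{diag}(b)T_\Phi^*$ belongs to $\mathcal S_p$, and $P_{>n}\Lambda_\Psi(X_b)=\Gamma b$. So $P_{>n}\Lambda_\Psi$ maps onto $\mathcal L$.

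Suppose that $\Lambda_\Psi$ is injective on $\mathcal S_p$. Then the kernel of $P_{>n}\Lambda_\Psi$ has dimension at most $n$, so this map is Fredholm. Its finite rank perturbation $\Lambda_\Psi$ is Fredholm too, and is therefore bounded below. Now take an orthonormal sequence $x_0,x_1,\dots$ and put $Z_m=x_0\otimes x_m+x_m\otimes x_0$ for $m\ge1$. Then $\|Z_m\|_p\ge1$, whereas
\[
\|\Lambda_\Psi(Z_m)\|_p\le2\sum_i|\langle x_0,\psi_i\rangle|\,|\langle x_m,\psi_i\rangle|\longrightarrow0 .
\]
The limit holds because the sequences $\{|\langle x_m,\psi_i\rangle|\}_i$ are bounded in $\ell^2$ and tend to zero coordinatewise. This contradiction completes the proof.
\end{proof}

The theorem determines $\beta_\infty(\Phi)$ up to a factor of $2$. Our last example shows that the exponent in the lower bound is optimal for every $p$.

\begin{ex}
Let $m\ge2$. Let $j$ run through the vertices of countably infinitely many rooted trees in which each vertex has $m-1$ children. Write $\HH=\bigoplus_j\HH_j$ with $\dim\HH_j=m-1$. Let $\Phi$ be the union of Parseval frames $\{\phi_{j,s}\}_{s=1}^m$ of the spaces $\HH_j$ with $\sum_s\phi_{j,s}=0$, that is, of regular simplices. Then $\rho(\Phi)=1/m$.

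Fix $1\le p\le\infty$ and $c>(m-1)^{1-1/p}$. To the children $l$ of $j$ assign vectors $u_l$ such that $\{u_l/\sqrt c\}$ is an orthonormal basis of $\HH_j$. To the roots assign nonzero vectors $u_j$ with dense directions, whose squared norms have sum at most $\varepsilon$. The vectors $\psi_{j,s}=\phi_{j,s}+u_j/\sqrt m$ form a dual of $\Phi$, and
\[
\sum_{s=1}^m\psi_{j,s}\otimes\psi_{j,s}=u_j\otimes u_j+\frac1c\sum_{l\text{ child of }j}u_l\otimes u_l .
\]
Summing over $j$ gives $S_\Psi\le(1+c+\varepsilon)I$.

Let $X\in\mathcal S_p$ satisfy $\Lambda_\Psi(X)=0$. Since $\{u_j\}$ is a Bessel sequence, $b_j=\langle Xu_j,u_j\rangle$ defines an element of $\ell^p$. The identity above gives $b_j=-c^{-1}\sum_{l\text{ child of }j}b_l$. By H\"older's inequality,
\[
\|b\|_p\le c^{-1}(m-1)^{1-1/p}\|b\|_p ,
\]
so $b=0$. The values at the roots now force $X=0$. Together with Theorem \ref{schatten}, we conclude that
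\[
\tfrac12\,m^{1-1/p}\le\beta_p(\Phi)\le1+(m-1)^{1-1/p}\qquad(1\le p\le\infty).
\]
\end{ex}

\begin{thebibliography}{99}

\bibitem{ACRS} J. Antezana, G. Corach, M. Ruiz and D. Stojanoff, \emph{Oblique projections and frames}, Proc. Amer. Math. Soc. 134 (2006), 1031--1037.

\bibitem{AAK} F. Arabyani-Neyshaburi, A. A. Arefijamaal and R. A. Kamyabi-Gol, \emph{Characterization of (weak) phase retrieval dual frames}, arXiv:2301.05045.

\bibitem{BCE} R. Balan, P. G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{BCHL} R. Balan, P. G. Casazza, C. Heil and Z. Landau, \emph{Deficits and excesses of frames}, Adv. Comput. Math. 18 (2003), 93--116.

\bibitem{BCCHT} S. Botelho-Andrade, P. G. Casazza, D. Cheng, J. Haas and T. T. Tran, \emph{Phase retrieval in $\ell_2(\mathbb R)$}, arXiv:1804.01139.

\bibitem{BCCT} S. Botelho-Andrade, P. G. Casazza, D. Cheng and T. T. Tran, \emph{The solution to the frame quantum detection problem}, arXiv:1710.07561.

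\bibitem{BCGJT} S. Botelho-Andrade, P. G. Casazza, D. Ghoreishi, S. Jose and J. C. Tremain, \emph{Weak phase retrieval and phaseless reconstruction}, arXiv:1612.08018.

\bibitem{BCNT} S. Botelho-Andrade, P. G. Casazza, H. V. Nguyen and J. C. Tremain, \emph{Phase retrieval versus phaseless reconstruction}, J. Math. Anal. Appl. 436 (2016), 131--137.

\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B 3 (2016), 63--76.

\bibitem{EM} T. Eisner and T. M\'atrai, \emph{On typical properties of Hilbert space operators}, Israel J. Math. 195 (2013), 247--281.

\bibitem{Han} D. Han, \emph{Frame representations and Parseval duals with applications to Gabor frames}, Trans. Amer. Math. Soc. 360 (2008), 3307--3326.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

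\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, \emph{Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math. 182 (2015), 327--350.

\bibitem{MRS} P. Massey, M. Ruiz and D. Stojanoff, \emph{Optimal dual frames and frame completions for majorization}, Appl. Comput. Harmon. Anal. 34 (2013), 201--223.

\bibitem{Thakur} G. Thakur, \emph{Reconstruction of bandlimited functions from unsigned samples}, J. Fourier Anal. Appl. 17 (2011), 720--732.

\end{thebibliography}

\end{document}
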